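\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Optimal Approximation Rates for Deep ReLU Networks on Sobolev Spaces, Uniformly in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Omega=[0,1]^d$. Deep ReLU networks with $N$ parameters approximate the unit ball of $W^s(L_q(\Omega))$ at the rate $N^{-2s/d}$, with constants depending on $d$. This says nothing unless $N$ is exponential in $d$. We determine the optimal $L_q$-error for all $N$ and $d$ simultaneously. For $1<q<2$ and every integer $s\geq1$, and also for $s=q=1$, it is
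\[
 \min\{d,\log N\}^{-s/q}\,N^{-2s/d}
\]
up to constants depending only on $s$ and $q$. In particular, the number of parameters needed for a given accuracy is bounded independently of $d$, which is false for $q\geq2$. The main tool is a non-linear sparse grid construction, which combines approximations on many blocks of variables so that their errors are averaged rather than added. The same tool shows that every Boolean function of total influence $I$ is $\epsilon$-close to a circuit of size $2^{O(I/\epsilon)}$. This bound is predicted by the Fourier entropy--influence conjecture, and for fixed $\epsilon$ it improves the known bound $2^{O(I\log I)}$ to the optimal order.
\end{abstract}

\section{Introduction}
Neural networks are mostly applied to functions of many variables, yet the sharp theory of their approximation power on smoothness classes treats the number of variables as a constant. In this work we let the dimension and the size of the network vary independently. We determine the optimal error, up to constants, on Sobolev spaces with integrability exponent below two.

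We first fix the function classes. Let $\Omega=[0,1]^d$, let $s\geq1$ be an integer and let $1\leq q<\infty$. The space $W^s(L_q(\Omega))$ carries its usual norm and semi-norm
\begin{equation}\label{norm}
 \|f\|_{W^s(L_q)}^q=\sum_{|\alpha|\leq s}\|D^\alpha f\|^q_{L_q(\Omega)},\qquad
 |f|_{W^s(L_q)}^q=\sum_{|\alpha|=s}\|D^\alpha f\|^q_{L_q(\Omega)}.
\end{equation}
A ReLU network is a composition $A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0$, where the $A_i$ are affine and $\sigma(x)=\max\{x,0\}$ acts on each component. Let $\Sigma_N(\R^d)$ be the set of scalar functions given by networks of any width and depth with at most $N$ non-zero weights and biases. The quantity we study is
\begin{equation}\label{problem}
 \sup_{\|f\|_{W^s(L_q)}\leq1}\ \inf_{g\in\Sigma_N(\R^d)}\|f-g\|_{L_q(\Omega)}.
\end{equation}

For fixed $d$ the order of \eqref{problem} is $N^{-2s/d}$. This rate, whose exponent is twice the classical one, was found for $q=\infty$ in \cite{yarotsky,lu,shen}. Siegel \cite{siegel} proved it for all Sobolev and Besov spaces above the embedding line, and refinements concerning the width and the size of the weights are given in \cite{yang,nagler}. However, $N^{-2s/d}\geq4^{-s}$ whenever $N\leq2^d$, and for large $d$ this includes every network that can be built. Dimension independent rates are usually sought on other classes, such as Barron's \cite{barron}. For Hilbertian Sobolev spaces, the range of small $N$ has been studied for linear methods in \cite{kuhn}, and network bounds with explicit dependence on $d$ appear in \cite{schneider}.

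Our main results are the following matching bounds.
\begin{theorem}\label{upper}
Let $s\geq1$ be an integer and $1<q<2$, or let $s=q=1$. For all $d\geq1$, $N\geq2$ and $f\in W^s(L_q(\Omega))$,
\[
 \inf_{g\in\Sigma_N(\R^d)}\|f-g\|_{L_q(\Omega)}\leq C\|f\|_{W^s(L_q)}\min\{d,\log N\}^{-s/q}N^{-2s/d},
\]
where $C=C(s,q)$ does not depend on $d$.
\end{theorem}
\begin{theorem}\label{lower}
Let $s\geq1$ be an integer and $1\leq q<\infty$. For all $d\geq1$ and $N\geq2$ there is an $f$ with $\|f\|_{W^s(L_q)}\leq1$ and
\[
 \inf_{g\in\Sigma_N(\R^d)}\|f-g\|_{L_q(\Omega)}\geq c\,\min\{d,\log N\}^{-s/q}N^{-2s/d},
\]
where $c=c(s,q)>0$ does not depend on $d$.
\end{theorem}
There are thus two regimes. For $N\leq2^d$ the error has order $(\log N)^{-s/q}$. Accuracy $\epsilon$ therefore costs at most $\exp(C\epsilon^{-q/s})$ parameters in every dimension, and this cannot be improved for large $d$. For $N\geq2^d$ we recover the rate of \cite{siegel} and find that its constant has exact order $d^{-s/q}$.

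The condition $q<2$ is necessary. For $2\leq q<\infty$ the function $d^{-1/2}\sum_i(x_i-1/2)$ has norm bounded independently of $d$. A network with $N\leq d/2$ ignores half of the variables and so has error at least $1/\sqrt{24}$. The same function shows that, for $s\geq2$, the lower order derivatives cannot be left out of \eqref{norm}, as they can when $d$ is fixed.

The existence of \emph{some} dimension independent rate goes back to Friedgut \cite{friedgut}, who showed that Boolean functions of bounded total influence are close to functions of boundedly many variables. Austin \cite{austin} proved the analogue for functions bounded in $W^1(L_1(\Omega))\cap L_2(\Omega)$. Finding the sharp rate involves a difficulty which is already present for Boolean functions. For $f:\{\pm1\}^n\to\{\pm1\}$, the total influence $\Inf(f)$ is the expected number of coordinates whose change alters the value of $f$ at a random point. Let $I=\Inf(f)\geq2$ and fix the accuracy. Friedgut's argument approximates $f$ by a polynomial with $2^{O(I^2)}$ terms. Kelman, Kindler, Lifshitz, Minzer and Safra \cite{kklms} reduced this to $2^{O(I\log I)}$, which to our knowledge is also the best known bound for general circuits. The Fourier entropy--influence conjecture of Friedgut and Kalai \cite{fk} would give $2^{O(I)}$ terms. We do not prove that conjecture, but we show that deep circuits attain the size it predicts.
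\begin{theorem}\label{boolean}
For every $f:\{\pm1\}^n\to\{\pm1\}$ and $\epsilon>0$ there is a Boolean circuit $G$ of size at most $\exp(C(1+\Inf(f)/\epsilon))$ with $\Pr(f\neq G)\leq\epsilon$. The constant $C$ is absolute.
\end{theorem}
For fixed $\epsilon<1/2$ the exponent has the right order, as one sees by counting functions of $I$ variables.

Let us describe the method. A function of complexity $k$ is simple on a random block containing a fraction $1/k$ of its variables, once the other variables are fixed. It can therefore be reconstructed one block at a time from a few samples in each block. The obstacle is that the errors from $k$ blocks add up, while making each of them smaller than $1/k$ is too expensive. For linear methods the remedy is Smolyak's sparse grid \cite{smolyak}. In our setting the method used on a block must be non-linear, since the variables that matter in one block depend on the values of all the others. Lemma \ref{delay} shows that Smolyak's construction still works, with no loss in the constant, for projections onto arbitrary convex sets. Its proof is a convexity argument of the kind used in the stability theory of Zames and Falb \cite{zames}.

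We treat only integer smoothness and errors in $L_q$. The upper bound for $q=1$ and $s\geq2$ is left open.

Section \ref{basic} collects standard constructions and inequalities. Section \ref{blocks} develops the sparse grid construction. Theorems \ref{upper} and \ref{boolean} are proved in Section \ref{approx}, and Theorem \ref{lower} in Section \ref{lowersec}. The constants $C,c>0$ may change between occurrences, but never depend on the number of variables. Logarithms are natural unless a base is shown.

\section{Basic Constructions and Inequalities}\label{basic}
A circuit is built from NOT gates and two-input AND gates. It computes a real function by producing a fixed-point binary number. Its size is the number of gates and output bits. We use freely that polynomial time algorithms, including arithmetic, have circuits of polynomial size.

\begin{lemma}[Simulating Circuits]\label{simulate}
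Let $h$ be a function on $\Omega$ computed by a circuit of size $S$ from the first $r$ binary digits of each coordinate. Then $h$ lies in the $L_q$-closure of $\Sigma_N(\R^d)$ for some $N\leq(2rS)^C$.
\end{lemma}
\begin{proof}
The circuit reads at most $2S$ coordinates. Let $\theta$ be a steep piecewise linear ramp approximating the indicator of $[1/2,\infty)$. Iterating $z\mapsto2z-\theta(z)$ gives the first $r$ digits of $z$ exactly, outside a set of arbitrarily small measure. On $\{0,1\}$ the gates are $1-a$ and $\sigma(a+b-1)$, and the output is affine in its bits. Carrying values through the layers at most squares the size. Finally we truncate the output at $\pm\|h\|_\infty$, so that the exceptional set contributes an arbitrarily small error.
\end{proof}

The factor $N^{-2s/d}$ will come from the following case of Siegel's theorem on integer vectors.
\begin{proposition}[Theorem 4 in \cite{siegel}]\label{lookup}
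Let $\mathbf{x}\in\mathbb{Z}^n$ satisfy $\|\mathbf{x}\|_{\ell^1}\leq An$ with $A\geq2$. There is a ReLU network $g$ of width $17$ and depth at most $C\sqrt{n\log A}$ with $g(i)=\mathbf{x}_i$ for $i=1,\dots,n$.
\end{proposition}

Most of our work takes place on $\{\pm1\}^{\mathbb{N}}$ with the uniform measure. All functions on this space are assumed to depend on finitely many coordinates. The symbols $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\dist$ refer to $L_2$. For a set $I$ of coordinates, $\E_If$ is the conditional expectation of $f$ given these coordinates. The random function $f_I$ is obtained by fixing all \emph{other} coordinates at random.

Write $f=\sum_S\hat f(S)\prod_{i\in S}x_i$. The operator $\Delta_i$ keeps the terms with $i\in S$, and the noise operator $T_\tau$ multiplies $\hat f(S)$ by $e^{-\tau|S|}$. These operators commute and are contractions on every $L_q$. We set
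\[
 \Inf_q(f)=\sum_i\|\Delta_if\|_q^q,
\]
which equals $\Inf(f)$ if $f$ takes the values $\pm1$. We will use Bonami's inequality and the edge isoperimetric inequality (see \cite{odonnell}),
\begin{equation}\label{bonami}
 \|T_\tau f\|\leq\|f\|_{1+e^{-2\tau}},\qquad \Inf(2\cdot1_A-1)\geq2\Pr(A)\log_2(1/\Pr(A)).
\end{equation}
If $x^1,\dots,x^m$ are disjoint groups of variables, orthogonality gives
\begin{equation}\label{bessel}
 \sum_{j=1}^m\Var\big(\E[f\mid x^j]\big)\leq\Var(f).
\end{equation}
The next estimate is the main step in Friedgut's theorem \cite{friedgut}.
\begin{lemma}\label{junta}
Let $1<q<2$, and let $H$ consist of $r$ coordinates with the largest values of $\|\Delta_if\|_q$. Then
\[
 \sum_{|S|\leq t,\ S\not\subset H}\hat f(S)^2\leq(q-1)^{-t}\Inf_q(f)^{2/q}r^{1-2/q}.
\]
\end{lemma}
\begin{proof}
By \eqref{bonami} the sum is at most $(q-1)^{-t}\sum_{i\notin H}\|\Delta_if\|_q^2$, and $\|\Delta_if\|_q^q\leq\Inf_q(f)/r$ for $i\notin H$.
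\end{proof}

\begin{lemma}[Poincar\'e Inequalities]\label{poincare}
Let $1\leq q\leq2$. On $\Omega$ and on $\{\pm1\}^{\mathbb{N}}$, respectively,
\[
 \Big\|f-\int_\Omega f\Big\|_q^q\leq2|f|^q_{W^1(L_q)},\qquad\|f-T_\tau f\|_q^q\leq2\tau\Inf_q(f).
\]
\end{lemma}
\begin{proof}
Let $A_Z$ average over the coordinates in $Z$. Averaging over them one at a time and applying the martingale inequality of von Bahr and Esseen \cite{bahr} gives
\[
 \|f-A_Zf\|_q^q\leq2\sum_{i\in Z}\|f-A_{\{i\}}f\|_q^q.
\]
The first claim follows from the one-dimensional Poincar\'e inequality. For the second, $T_\tau$ is the mean of $A_Z$ when $Z$ contains each coordinate independently with probability $1-e^{-\tau}\leq\tau$.
\end{proof}

\section{Combining Approximations on Blocks of Variables}\label{blocks}
This section shows how to pass from approximations of the restrictions $f_I$ to an approximation of $f$. We first bound the number of bits needed to describe the approximant, and then the size of a circuit.

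Let $M\geq2$. Take at most $2^M$ functions $\{\pm1\}^{\lfloor M\rfloor}\to[-1,1]$, including the zero function, and substitute coordinates or constants for their arguments in all possible ways. We call the resulting set $\D$ an \emph{$M$-dictionary}. It is closed under permuting and fixing coordinates. The set $\D[J]$ of members which depend only on coordinates in $J$ satisfies
\begin{equation}\label{count}
 |\D[J]|\leq(2|J|+4)^M.
\end{equation}
A union of $r$ $M$-dictionaries is an $rM$-dictionary.

\begin{theorem}\label{tensor}
Let $M\geq3$ and $0<\eta\leq1/2$, and let $m$ be a power of two. For each $l\geq1$ let $\D_l$ be an $M2^l$-dictionary. There is an $(M/\eta)^{Cm}$-dictionary $\D$, with $C$ absolute, such that
\[
 \dist(f,\D)^2\leq\eta+\frac1m\sum_{j=1}^m\sum_{l\geq1}\E\dist(f_{I_j},\D_l)^2
\]
whenever $|f|\leq1$ and $I_1,\dots,I_m$ partition the coordinates of $f$.
\end{theorem}
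The point of the theorem is the factor $1/m$. To obtain it we work with a whole sequence of approximants $g_b$, one for each budget $b$, and follow the sum of their squared errors. When a new block is processed, the simple part of $g_b$ is passed on at once, while the remainder waits for a larger budget. The next lemma gives the price of waiting.

\begin{lemma}[Delay Lemma]\label{delay}
Let $P$ be the projection onto a closed convex set $K\ni0$ in a Hilbert space. Let $(g_b)_{b\in\mathbb{Z}}$ be a sequence with $g_b=0$ for $b\leq0$, let $\lambda\geq1$ be an integer, and set
\[
 h_b=g_{b-\lambda}+Pg_b-Pg_{b-\lambda}.
\]
Then for every $f$ and every $L\geq1$,
\[
 \sum_{b=1}^L\|h_b-f\|^2\leq\sum_{b=1}^L\|g_b-f\|^2+\lambda\dist(f,K)^2.
\]
\end{lemma}
\begin{proof}
The functions $\psi(g)=\dist(g,K)^2$ and $\varphi(g)=\|g\|^2-\psi(g)$ are convex, with gradients $2(g-Pg)$ and $2Pg$ \cite{moreau}. Put
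\[
 B_\psi(f,g)=\psi(f)-\psi(g)-\langle\nabla\psi(g),f-g\rangle,
\]
and define $B_\varphi$ in the same way. Both are non-negative, and their sum is $\|f-g\|^2$. As a function of $f$, the sum $B_\varphi(f,g_b)+B_\psi(f,g_{b-\lambda})$ equals $\|f-h_b\|^2$ plus a constant. Taking $f=h_b$ shows that this constant is non-negative. Hence
\[
 \|h_b-f\|^2\leq\|g_b-f\|^2-B_\psi(f,g_b)+B_\psi(f,g_{b-\lambda}).
\]
Sum over $b$ and use $B_\psi(f,0)=\psi(f)$.
\end{proof}

We need two properties of the projection $P_Y$ onto $R\conv\D[Y]$, where $R\geq1$ and $Y$ is finite. If $J\subset Y$ and $p=P_Yv$, then
\begin{align}
 \|P_Yv-P_Yv'\|^2&\leq2R\max_{\phi\in\D[Y]}|\langle v-v',\phi\rangle|,\label{stable}\\
 \|P_Yv-P_Jv\|^2&\leq2\langle v,p-\E_Jp\rangle.\label{fewer}
\end{align}
The first follows from $\|P_Yv-P_Yv'\|^2\leq\langle v-v',P_Yv-P_Yv'\rangle$. For the second, $\E_Jp$ lies in $R\conv\D[J]$, so
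\[
 \|p-P_Jv\|^2\leq\|v-P_Jv\|^2-\|v-p\|^2\leq\|v-\E_Jp\|^2-\|v-p\|^2\leq2\langle v,p-\E_Jp\rangle.
\]
In particular, $P_Yv$ is the same for all $Y$ containing the coordinates of $v$. It is the projection of $v$ onto $R\conv\D$, and it involves no new coordinates.

Now split the coordinates into two infinite groups $x$ and $y$. A \emph{relabeling} is a permutation within each group. Projections will act in $y$, separately for each fixed $x$. In the following lemma it is essential that $M$ and $M'$ occur to the first power, apart from logarithms.

\begin{lemma}\label{columns}
Let $\D$ be an $M$-dictionary, $\D'$ an $M'$-dictionary, and $P$ the projection in $y$ onto $\conv\D'$. Let $e(x,y)$ depend on a finite set $V$ of coordinates, let $0<\eta\leq1/2$, and put
\[
 A=MM'\big(\eta^{-1}\log(MM'+|V|)\big)^C.
\]
There is a list of at most $2^A$ functions bounded by $1$, each depending on $V$ and at most $A$ other coordinates, with the following property. If $g(\cdot,y)\in\D$ for every $y$, then, after a relabeling which fixes $V$ pointwise, $P(g+e)$ is within $\eta$ of a member of the list.
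\end{lemma}
\begin{proof}
Let $X$ and $Y$ be finite sets of $x$- and $y$-coordinates with $V\subset X\cup Y$ and $|X|+|Y|\leq n$, where $n\geq4$. Let $\mathcal G(X)$ be the set of $g$ whose columns $g(\cdot,y)$ all lie in $\D[X]$. For large enough $X$ and $Y$, the function to be approximated is $p=P_Y(g+e)$ with $g\in\mathcal G(X)$. We shrink $Y$ and $X$, and then count. Let $0<\delta<1$.

\emph{Shrinking $Y$.} For each $x$, write $p(x,\cdot)$ as the mean of a random member of $\D'[Y]$. Draw independent pairs $(x_t,\phi_t)$, $t=1,\dots,r$, with $x_t$ uniform and $\phi_t$ such a member for $x_t$. Let $J_t$ consist of $V\cap Y$ and the coordinates of $\phi_1,\dots,\phi_t$. For fixed draws, the functions $\xi_t=\phi_t-\E_{J_{t-1}}\phi_t$ are martingale differences in $y$, bounded by $2$. Azuma's inequality and \eqref{count} give
\[
 \E_y\frac1r\sum_{t}g(x_t,y)\xi_t(y)\leq\E_y\max_{\psi\in\D[X]}\frac1r\sum_t\psi(x_t)\xi_t(y)\leq C\sqrt{\frac{M\log n}{r}}.
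\]
Given the earlier draws, the mean of $\E_y\,g(x_t,y)\xi_t(y)$ is $\langle g,p-\E_{J_{t-1}}p\rangle$, where the conditional expectation acts in $y$ only. Take $r=\lceil CM\delta^{-2}\log n\rceil$. Then some $J$ with $V\cap Y\subset J\subset Y$ and $|J\setminus V|\leq rM'$ satisfies $\langle g,p-\E_Jp\rangle\leq\delta$. Also $\langle e,p-\E_Jp\rangle=0$. By \eqref{fewer}, replacing $Y$ by $J$ changes $p$ by at most $\sqrt{2\delta}$.

\emph{Shrinking $X$.} For points $y_1,\dots,y_r$ define
\[
 |g|_Y=\E_x\max_{\phi\in\D'[Y]}|\E_y\,g\phi|,\qquad
 \err(g)=\E_x\max_{\phi\in\D'[Y]}\Big|\E_y\,g\phi-\frac1r\sum_tg(x,y_t)\phi(y_t)\Big|.
\]
If $r=\lceil CM'\delta^{-2}\log n\rceil$ and the points are independent and uniform, Hoeffding's inequality gives
\begin{equation}\label{sample}
 \E\err(g)\leq\delta/8.
\end{equation}
Fix points with $\err(g)\leq\delta/8$. The columns $g(\cdot,y_t)$ involve at most $rM$ coordinates. Fix all other $x$-coordinates of $g$ at random, and call the result $g'$. The sampled columns are unchanged, and the mean of $\err(g')$ is $\err(g)$. So some choice has $|g-g'|_Y\leq\delta$. By \eqref{stable}, replacing $g$ by $g'$ changes $p$ by at most $\sqrt{2\delta}$. We can then take $|X\setminus V|\leq rM$.

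\emph{Iteration.} With $\delta=c(\eta/\log n)^2$, these two steps change $p$ by at most $\eta/(4\log n)$. They leave at most $A_n=CMM'\eta^{-4}\log^5n$ coordinates outside $V$. If $|V|+A_n\leq\sqrt n$, replace $n$ by $\sqrt n$ and repeat. The changes form a geometric series with sum at most $\eta/2$. At the end $n<(|V|+A_n)^2$, which forces $\log n\leq C\log((MM'+|V|)/\eta)$. Thus $A_n\leq A$. Up to relabelings fixing $V$, there are at most $(A_n+1)^2$ possible pairs $(X,Y)$.

\emph{Counting.} Fix such a pair, and take a finite subset of $\mathcal G(X)$ which is $\delta$-separated in $|\cdot|_Y$, where now $\delta=\eta^2/8$. By \eqref{sample} and Markov's inequality, some choice of points gives $\err(g)\leq\delta/4$ for at least half of its members. No two of these have the same sampled columns. So the subset has at most $2|\D[X]|^r\leq\exp(CMM'\eta^{-4}\log^2n)$ members. A maximal such subset is a $\delta$-net. By \eqref{stable}, the corresponding functions $P_Y(g+e)$ approximate all the others to within $\eta/2$. Taken over all pairs $(X,Y)$, they form the list.
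\end{proof}

We can now combine two blocks. Fix $L\geq1$. Given sequences of dictionaries $(\D_l)$ and $(\D'_l)$, write $\Gamma(f)=\sum_{l=1}^L\dist(f,\D_l)^2$, and define $\Gamma'(f)$ likewise.

\begin{proposition}\label{two}
Let $M\geq3$, $2\leq a\leq15$ and $0<\eta\leq1/2$, and let $\D_l$ be an $Ma^l$-dictionary for each $l\geq1$. There are $M^2a^b(b\eta^{-1}\log M)^C$-dictionaries $\D'_b$, $1\leq b\leq L$, such that
\[
 \Gamma'(f)\leq\E_y\Gamma(f(\cdot,y))+\E_x\Gamma(f(x,\cdot))+\eta
\]
whenever $|f(x,y)|\leq1$. The constant $C$ is absolute.
\end{proposition}
\begin{proof}
All functions with an index $b\leq0$ are zero. For $b\geq1$ let $g^0_b(\cdot,y)$ be a nearest member of $\D_b$ to $f(\cdot,y)$. Then $\sum_{b=1}^L\|g_b^0-f\|^2=\E_y\Gamma(f(\cdot,y))$. Let $P^l$ be the projection in $y$ onto $\conv\D_l$. For $1\leq l,b\leq L$ we set
\[
 g^l_b=g^{l-1}_{b-1}+p^l_b-p^l_{b-1},
\]
where $p^l_b$ is an approximation to $P^lg^{l-1}_b$, bounded by $1$, to be chosen below. By induction on $l$,
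\begin{equation}\label{unroll}
 g^l_b=g^0_{b-l}+\sum_{j=1}^l\big(p^j_{b-l+j}-p^j_{b-l+j-1}\big),\qquad |g^l_b|\leq2b+1.
\end{equation}

We choose the $p^l_b$ in order of increasing $b$, and for each $b$ in order of increasing $l$. By \eqref{unroll}, $g^{l-1}_b=g^0_{b-l+1}+e$, where $e$ is a combination of earlier choices. If $l>b$, the first term vanishes and we take $p^l_b=P^le$. This is determined by the earlier choices and uses no new coordinates. If $l\leq b$, we take $p^l_b$ from Lemma \ref{columns}, applied to $\D_{b-l+1}$ and $\D_l$ with accuracy $c\eta b^{-4}$. Here $V$ is the set of coordinates used so far, and one list is fixed for each history of earlier choices up to relabeling.

Thus $g^l_b$ differs from $g^{l-1}_{b-1}+P^lg^{l-1}_b-P^lg^{l-1}_{b-1}$ by at most $Cc\eta b^{-4}$ if $l\leq b$, and not at all otherwise. By \eqref{unroll}, the effect on the squared error is at most $Cc\eta b^{-3}$. The total over all $l\leq b$ is at most $\eta$ if $c$ is small. Applying Lemma \ref{delay} with $\lambda=1$, for each $x$ and each $l$, we get
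\[
 \sum_{b=1}^L\|g^L_b-f\|^2\leq\E_y\Gamma(f(\cdot,y))+\E_x\Gamma(f(x,\cdot))+\eta.
\]

It remains to count. For $b\leq L$ we have $g^0_{b-L}=0$, so $g^L_b$ is determined by at most $b^2$ applications of Lemma \ref{columns}. In each of them the product of the two dictionary parameters is at most $M^2a^{b+1}$. The number $v$ of coordinates used therefore satisfies
\[
 v\leq b^2M^2a^{b+1}\big(Cb^4\eta^{-1}\log(M^2a^{b+1}+v)\big)^C.
\]
This implies $\log v\leq C(b+\log(M/\eta))$. So the right-hand side is at most $M^2a^b(b\eta^{-1}\log M)^C$, with a larger $C$. The same quantity bounds the binary logarithm of the number of possible functions $g^L_b$, up to relabeling, as $f$ varies. Their truncations to $[-1,1]$, together with $0$, generate $\D'_b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tensor}]
Take $L=m$ and apply Proposition \ref{two} $\log_2m$ times, merging the blocks in pairs. Since $b^C\leq(C2^h)^C\exp(2^{-h}b)$, after $h$ applications we have $M_ha_h^b$-dictionaries, where $M_0=M$, $a_0=2$ and
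\[
 a_{h+1}=a_h\exp(2^{-h})\leq2e^2<15,\qquad M_{h+1}=M_h^2(2^h\eta^{-1}\log M_h)^C.
\]
The numbers $z_h=2^{-h}\log M_h$ satisfy $z_{h+1}\leq(1+C2^{-h})z_h+C2^{-h}(h+\log\eta^{-1})$. Hence $z_h\leq C\log(M/\eta)$ for all $h$. The sum of the squared distances from $f$ to the $m$ final dictionaries is at most $m\eta+\sum_j\E\Gamma(f_{I_j})$. We let $\D$ be their union.
\end{proof}

A short description need not be easy to evaluate, and the proof above projects onto sets with doubly exponentially many vertices. To obtain circuits of size $e^{Ck}$ we will use Theorem \ref{tensor} only on small blocks, where the dictionary can be searched. Whatever the dictionary misses on a block is delayed and handed to the two halves of that block.

\begin{theorem}\label{circuit}
Fix $C_0$ and let $k$ be a sufficiently large integer. Let $|f|\leq1$ depend on at most $e^{C_0k}$ coordinates, and let $\D=-\D$ be a $\sqrt k$-dictionary. Suppose that
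\[
 k^{18}\leq R\leq\exp(C_0\log^2k),\qquad m\leq k,\qquad m\log R\leq C_0k,
\]
and put $j^*=\lceil3\log k\rceil$. Let $\mathcal I_0$ be a partition of the coordinates into $m$ blocks, and for $j<j^*$ let $\mathcal I_{j+1}$ split each block of $\mathcal I_j$ in two. Empty blocks are allowed. For $I\in\mathcal I_j$ put $\beta_I=\E\dist(f_I,R^{j+1}\conv\D)^2$. Then a circuit $G$ of size at most $e^{Ck}$, with $C=C(C_0)$, satisfies
\[
 \|f-G\|^2\leq\frac{C\log R}{k}\sum_{j<j^*}(j+1)\sum_{I\in\mathcal I_j}\beta_I+\sum_{I\in\mathcal I_{j^*}}\beta_I+\frac{k^{18}}R.
\]
\end{theorem}
We first show that projections can be computed from few samples. The use of noisy influences to find the relevant coordinates is familiar from learning theory; see for instance \cite{gopalan,blanc}.

\begin{lemma}\label{learn}
Let $\D$ be an $M$-dictionary, $R\geq M$ and $|I|\leq e^R$. Let $P$ be the projection in $y\in\{\pm1\}^I$ onto $R\conv\D$, and let $\|g(x,y)\|\leq R$. There are points $y_1,\dots,y_r$ with $r\leq R^C$, and a circuit of size $((|I|+2)R^M)^C$, which computes from $y$ and $g(x,y_1),\dots,g(x,y_r)$ a function $p(x,y)$ with $\|p-Pg\|\leq1/R$. The values of $g$ are truncated and read to $C\log R$ bits.
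\end{lemma}
\begin{proof}
Truncating $g$ at height $R^{12}$ changes it by at most $R^{-10}$ in $L_1$. By \eqref{stable}, this changes $Pg$ by at most $R^{-4}$. So assume $|g|\leq R^{12}$, and put $\delta=R^{-20}$. We describe a randomized procedure for fixed $x$, and write $v=g(x,\cdot)$.

Let $Z$ contain each coordinate independently with probability $1/M$. Let $z$ be uniform, and obtain $z'$ by resampling $z$ on $Z$. Expanding $v$ gives
\[
 w_i:=\sum_{S\ni i}(1-1/M)^{|S|-1}\hat v(S)^2=\E\Big[v(z)v(z')\Big(\frac{1_{i\notin Z}}{1-1/M}-M1_{i\in Z}\Big)\Big],\qquad\sum_iw_i\leq M\|v\|^2.
\]
By Hoeffding's inequality, $R^C$ samples estimate all the $w_i$ to within $\delta/4$, except with probability $\delta$. Keeping the $R^C$ largest estimates then gives a set $Y$ containing every $i$ with $w_i\geq\delta$. A member $\phi$ of $\D$ has at most $M$ coordinates, so $|\langle v,\phi-\E_Y\phi\rangle|^2\leq eM\delta$. By \eqref{fewer}, $\|Pv-P_Yv\|^2\leq2R\sqrt{eM\delta}$.

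The set $\D[Y]$ has at most $R^{CM}$ members. Another $R^C$ uniform samples estimate all their inner products with $v$ to within $\delta$, except with probability $\delta$. Using these estimates, minimize $\|p\|^2-2\langle v,p\rangle$ over $R\conv\D[Y]$ to accuracy $\delta$. This convex quadratic program can be solved in polynomial time, with its data rounded to $C\log R$ bits. Its solution satisfies $\|p-P_Yv\|^2\leq5R\delta$.

The output is always bounded by $R$, and the sample points do not depend on $x$. Averaging over $x$, some fixed choice of the randomness gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{circuit}]
We work with sequences $g=(g_b)_{b\leq k}$ which vanish for $b\leq0$, and write $\mathcal E_L(g)=\sum_{b=1}^L\|g_b-f\|^2$. Say that $g$ has \emph{complexity $S$ on $V$} if each $g_b$, after any fixing of the coordinates outside $V$, has a circuit of size $Se^b$.

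For $I\in\mathcal I_j$ let $P^I$ be the projection in the variables $I$ onto $R^{j+1}\conv\D$. Lemma \ref{learn} approximates it using $r_j\leq R^{C(j+1)}$ samples. Since $\sqrt k\log^3k=o(k)$, a single $S_0=e^{Ck}$ bounds the sizes of all these circuits and of the arithmetic below. Put $\Lambda_j=2r_j+4$, and define the delays
\[
 \lambda_j=\lceil2\log\Lambda_{j+1}\rceil\leq C(j+1)\log R\leq k\quad(j<j^*),\qquad\lambda_{j^*}=k.
\]
There are at most $k^4$ blocks in total. Give a block $I\in\mathcal I_j$ the cost $\lambda_j\beta_I+k^{14}/R\leq k+1$. Let $\nu_I$ be the number of blocks descending from $I$, including $I$, and let $c_I$ be their total cost.

We claim that for $I\in\mathcal I_j$, every sequence $g$ with $\mathcal E_k(g)+c_I\leq k^7$ can be transformed into a sequence $g'$ with the following properties.
\begin{itemize}
\item[(i)] $\mathcal E_L(g')\leq\mathcal E_L(g)+c_I$ for all $L\leq k$.
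\item[(ii)] $|\langle g'_b-g_b,w\rangle|\leq2\nu_Ik^8/R$ whenever $\|w\|\leq k^4$ and all restrictions $w_I$ lie in $R^j\conv\D$.
\item[(iii)] If $g$ has complexity $S\geq S_0$ on a set $V$ disjoint from $I$, then $g'$ has complexity $\Lambda_jS$ on $V\cup I$.
\end{itemize}
We use downward induction on $j$. If $j<j^*$, let $g''$ be the result of applying the claim to the two halves of $I$ in turn, which (i) permits. If $j=j^*$, let $g''=g$. Since $\|g_b\|\leq k^4$, Lemma \ref{learn} gives $p_b$ with $\|p_b-P^Ig_b\|\leq1/R$. With $\lambda=\lambda_j$, and $p_b=0$ for $b\leq0$, define
\[
 g'_b=g''_{b-\lambda}+p_b-p_{b-\lambda}.
\]

For (iii), the first term is zero if $j=j^*$, and otherwise has size at most $\Lambda_{j+1}^2Se^{b-\lambda}\leq Se^b$. The rest of the circuit has size at most $2r_jSe^b+3S_0$.

For (ii), write
\[
 g'_b-g_b=(g''-g)_{b-\lambda}-(g_b-p_b)+(g_{b-\lambda}-p_{b-\lambda}).
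\]
The first term is covered by induction. The restrictions of $\pm Rw$ lie in $R^{j+1}\conv\D$, so the variational inequality for the projection gives
\[
 R\,|\langle g_b-P^Ig_b,w\rangle|\leq\langle g_b-P^Ig_b,P^Ig_b\rangle\leq\|g_b\|^2/4.
\]
Each of the last two terms therefore contributes at most $k^8/R$.

For (i), put $u_b=P^Ig_b-P^Ig_{b-\lambda}$. Then
\[
\begin{split}
 \|g''_{b-\lambda}+u_b-f\|^2={}&\|g_{b-\lambda}+u_b-f\|^2+\big(\|g''_{b-\lambda}-f\|^2-\|g_{b-\lambda}-f\|^2\big)\\
 &+2\langle(g''-g)_{b-\lambda},u_b\rangle.
\end{split}
\]
Sum over $1\leq b\leq L$. By Lemma \ref{delay}, the first terms give at most $\mathcal E_L(g)+\lambda\beta_I$. By (i) for the two halves, the bracketed terms give at most the total cost of the proper descendants of $I$. By (ii) for the two halves, the last terms give at most $8k^{13}/R$. Replacing $u_b$ by $p_b-p_{b-\lambda}$ adds at most $Ck^5/R$. This proves the claim.

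Start with $g_b$ equal to $f$, rounded to accuracy $1/R$, for $1\leq b\leq k$. This sequence has complexity $S_0$ on the empty set. Apply the claim to the $m$ blocks of $\mathcal I_0$ in turn, which is permitted because the total cost is at most $k^6$. Every term of the final sequence has a circuit of size $S_0\Lambda_0^me^k\leq e^{Ck}$. By (i), the best of these $k$ terms has the stated error.
\end{proof}

\section{Optimal Approximation of Sobolev Functions}\label{approx}
We now prove the upper bounds. The first step is to approximate smoothed bounded functions on the discrete cube. In the next two propositions $1<q<2$, the exponent $\gamma\geq1$ is arbitrary, $k$ is an integer, $1\leq\kappa\leq k$, and constants depend only on $q$ and $\gamma$.

\begin{proposition}\label{bounded}
If $|F|\leq1$ and $\Inf_q(F)\leq\kappa$, there is a circuit $G$ of size $e^{Ck}$ with $\|T_{1/\kappa}F-G\|\leq C(\kappa/k)^\gamma$.
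\end{proposition}
\begin{proof}
We may assume that $k/\kappa$ is large, since otherwise $G=0$ works. Put $f=T_{1/\kappa}F$. The terms of $f$ of degree above $k$ have norm at most $e^{-k/\kappa}$. By Lemma \ref{junta} with $t=k$, there is a set $H$ of $e^{Ck}$ coordinates with $\|f-\E_Hf\|\leq2e^{-k/\kappa}$. Replacing $F$ by $\E_HF$, we assume that there are no other coordinates. A \emph{block of density $\rho$} contains each coordinate independently with probability $\rho$. Expectations below include the choice of the block.

\emph{Blocks of density $\rho\leq1/\kappa$.} Let $u=f_I$ and let $t\geq1$ be an integer. Since $\E3^{|S\cap I|}=(1+2\rho)^{|S|}\leq e^{2|S|/\kappa}$,
\[
 \E\sum_{|U|>t}\hat u(U)^2=\sum_Se^{-2|S|/\kappa}\hat F(S)^2\Pr(|S\cap I|>t)\leq3^{-t}.
\]
Also $\E\Inf_q(u)\leq\rho\kappa\leq1$. Apply Lemma \ref{junta} to $u$. The sum there is at most $1$, and hence at most the power $q/2$ of its upper bound. So its expectation is at most $(q-1)^{-t}r^{q/2-1}$, which is at most $3^{-t}$ for a suitable $r\leq e^{Ct}$. It follows that $u$ is within mean square error $2\cdot3^{-t}$ of a polynomial of degree at most $t$ in $e^{Ct}$ variables, with norm at most $1$. The number of its coefficients and the sum of their absolute values are at most $e^{Ct^2}$.

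\emph{Blocks of density $\rho>1/\kappa$.} Round the coefficients of the polynomials above and truncate their values to $[-1,1]$. This gives an $e^{Ct^2}$-dictionary with mean square error $C3^{-t}$ on blocks of density at most $1/\kappa$. Let $\D_l$ be this dictionary with $t$ replaced by $t+\lfloor c\sqrt l\rfloor$. For small $c$ it is an $e^{Ct^2}2^l$-dictionary, and the sum of its errors over $l\geq1$ is at most $C3^{-t}$. Split $I$ at random into $m'$ parts, where $m'\in[\rho\kappa,2\rho\kappa)$ is a power of two. Theorem \ref{tensor} with $\eta=3^{-t}$ gives an $\exp(Ct^2\rho\kappa)$-dictionary $\D_{\rho,t}$ with
\begin{equation}\label{middle}
 \E\dist(f_I,\D_{\rho,t})^2\leq C3^{-t}.
\end{equation}

\emph{The circuit.} For a large constant $C_1$, choose
\[
 t=\lceil2\gamma\log(k/\kappa)\rceil,\qquad\log R=C_1(\log k+t^2),\qquad m=\lceil k/(\log k+t^2)\rceil.
\]
These values satisfy the hypotheses of Theorem \ref{circuit}. Assign each coordinate to one of the $m2^{j^*}$ smallest blocks at random. The blocks of $\mathcal I_j$ then have density $\rho_j=2^{-j}/m$. We have
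\[
 (t+j)^2\rho_j\kappa\leq Ct^4(\kappa/k)\log k,
\]
and $t^4\kappa/k\to0$ as $k/\kappa\to\infty$. So each $\D_{\rho_j,t+j}$ with $\rho_j>1/\kappa$ is a $k^{1/4}$-dictionary. Let $\D$ consist of these dictionaries, zero, the monomials of degree at most $t+j^*$, and their negatives. This is a $\sqrt k$-dictionary.

We claim that $\E\beta_I\leq C3^{-t-j}$ for $I\in\mathcal I_j$. If $\rho_j>1/\kappa$, this is \eqref{middle}. Otherwise it follows from the first step, because $e^{C(t+j)^2}\leq R^{j+1}$ for $j\leq j^*$. Thus, for some choice of blocks, Theorem \ref{circuit} gives
\[
 \|f-G\|^2\leq C3^{-t}\Big(\sum_{j\geq0}(j+1)(2/3)^j+k(2/3)^{j^*}\Big)+k^{18}/R\leq C(\kappa/k)^{2\gamma}.\qedhere
\]
\end{proof}

Theorem \ref{boolean} follows by an amplification in the manner of Yao's XOR lemma \cite{yao}.
\begin{proof}[Proof of Theorem \ref{boolean}]
We may assume that $f$ is not $\epsilon$-close to a constant. Then $\epsilon<1/2$, and $\log(1/\epsilon)\leq C\Inf(f)/\epsilon$ by \eqref{bonami}. Let $m=\lceil1/\epsilon\rceil$ and $F=\prod_{j=1}^mf(x^j)$, on disjoint groups of variables. Then $\Inf(F)=m\Inf(f)$ and $\|F-T_{1/\kappa}F\|^2\leq\Inf(F)/\kappa$.

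Apply Proposition \ref{bounded} with $q=3/2$, with $\kappa$ a large multiple of $1+\Inf(F)$, and with $k$ a large multiple of $\kappa$. Taking signs gives a circuit $G$ of size $\exp(C(1+\Inf(F)))$ with $\Pr(G\neq F)\leq1/100$. Let $\theta_j=\Pr(G\neq F\mid x^j)$. By \eqref{bessel} and Chebyshev's inequality, $\Pr(\theta_j>1/4)\leq\epsilon/2$ for some $j$.

Fix the other groups at random. The circuit $G\prod_{i\neq j}f(x^i)$ equals $f(x^j)$ with probability $1-\theta_j$. A majority of $C\log(1/\epsilon)$ independent such circuits has expected error at most $\epsilon$, so some fixed choice does too.
\end{proof}

Next we remove the boundedness assumption by decomposing a function according to its height.
\begin{proposition}\label{unbounded}
If $\|v\|_q\leq1$ and $\Inf_q(v)\leq\kappa$, there is a circuit $G$ of size $e^{Ck}$ with $\|T_{1/\kappa}v-G\|_q\leq C(\kappa/k)^\gamma$.
\end{proposition}
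\begin{proof}
Treating positive and negative parts separately and scaling, assume that $v\geq0$, $\|v\|_q^q\leq1/4$ and $\Inf_q(v)\leq\kappa/2$. Write
\[
 v=\min\{v,1\}+\sum_{h\geq0}2^hv_h,\qquad v_h=\min\{\sigma(2^{-h}v-1),1\}.
\]
Proposition \ref{bounded} handles the first term. Put $\mu_h=\Pr(v>2^h)+\Inf_q(v_h)/\kappa$. At each point the differences $\Delta_i$ of all the terms have the same sign, so $\sum_h2^{hq}\Inf_q(v_h)\leq\Inf_q(v)$. Hence
\begin{equation}\label{layers}
 \sum_{h\geq0}2^{hq}\mu_h\leq1.
\end{equation}
Let $w_h=T_{1/\kappa}v_h$, and define $a\leq1$ by $a^{2-2/q}=(\kappa/k)^\gamma$. We construct circuits $G_h$ with
\begin{equation}\label{onelayer}
 \|w_h-G_h\|^2\leq Ca^2\mu_h.
\end{equation}

If $\mu_h<e^{-k}$, then \eqref{bonami} gives $\|w_h\|^2\leq\mu_h^{1+1/(2\kappa)}\leq e^{-k/(2\kappa)}\mu_h$, and we take $G_h=0$. By \eqref{layers}, only $Ck$ values of $h$ remain. For these let $m=\lfloor1/\mu_h\rfloor$ and $F=\prod_{j=1}^m(1-v_h(x^j)/2)$. Then $|F|\leq1$, $\Inf_q(F)\leq\kappa$, and
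\[
 \E[T_{1/\kappa}F\mid x^j]=\theta\,(1-w_h(x^j)/2),\qquad\theta=(1-\E v_h/2)^{m-1}\geq1/2.
\]
Proposition \ref{bounded} gives a circuit $G'$ within $Ca$ of $T_{1/\kappa}F$, and we may assume $|G'|\leq1$. By \eqref{bessel}, $\Var(\E[T_{1/\kappa}F-G'\mid x^j])\leq Ca^2\mu_h$ for some $j$. So $w_h$ is within $Ca\sqrt{\mu_h}$ of $-2\theta^{-1}\E[G'\mid x^j]$ plus a constant. Replacing the conditional expectation by an average of $\lceil a^{-2}\mu_h^{-1}\rceil\leq e^{Ck}$ random restrictions gives \eqref{onelayer} for some choice of them.

We approximate $w_h$ by $\sigma(G_h-a^2)$, and call the error $e_h$. We have $0\leq\sigma(G_h-a^2)\leq w_h+a^{-2}|G_h-w_h|^2$ and $\|\min\{w_h,a^2\}\|^2\leq a^2\mu_h$. Therefore
\[
 \|e_h\|_1\leq C\mu_h,\qquad\|e_h\|^2\leq Ca^2\mu_h.
\]
Let $e=\sum_h2^he_h$. For $j\in\mathbb{Z}$, Markov's inequality in $L_1$ and in $L_2$ gives
\[
 \Pr(|e|>a^22^j)\leq Ca^{-2}\Big[\sum_{h>j}2^{h-j}\mu_h+\Big(\sum_{h\leq j}2^{h-j}\sqrt{\mu_h}\Big)^2\Big].
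\]
Multiply by $(a^22^j)^q$ and sum over $j$. Since $1<q<2$, Young's convolution inequality and \eqref{layers} give $\|e\|_q^q\leq Ca^{2q-2}$, as required.
\end{proof}

We transfer these results to $\Omega$ by treating binary digits as Boolean variables.
\begin{proposition}\label{sobolev}
Let $s$ and $q$ be as in Theorem \ref{upper}, let $\|f\|_{W^s(L_q)}\leq1$, and let $k\geq1$ be an integer. There is a circuit $G$ of size $e^{Ck}$, acting on the first $sk$ digits of the coordinates, with $\|f-G\|_{L_q(\Omega)}\leq Ck^{-s/q}$. Here $C=C(s,q)$.
\end{proposition}
\begin{proof}
Let $u$ be the average of $f$ over the dyadic cubes of side $2^{-sk}$, viewed as a function of the digits. Lemma \ref{poincare} on each cube gives $\|f-u\|_q\leq2^{1-sk}$.

Take $j\leq s$ distinct digits, in positions $a_1,\dots,a_j$ of the coordinates $i_1,\dots,i_j$. The product of the corresponding operators $\Delta$, applied to $f$, is $\pm2^{-j}$ times a finite difference with steps $2^{-a_1},\dots,2^{-a_j}$. By Minkowski's inequality its $L_q$-norm is at most $2^{-a_1-\dots-a_j}\|\partial_{i_1}\cdots\partial_{i_j}f\|_q$. The same bound holds for $u$. Summing over the digits and using $\Delta_i^2=\Delta_i$, we get
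\[
 \sum_{i_1,\dots,i_j}\|\Delta_{i_1}\cdots\Delta_{i_j}u\|_q^q\leq C\qquad(0\leq j\leq s),
\]
where the indices now run over digits. Repeated use of Lemma \ref{poincare} then gives
\begin{equation}\label{jackson}
 \|(1-T_\tau)^su\|_q^q\leq C\tau^s,\qquad\Inf_q((1-T_\tau)^su)\leq C\Inf_q((1-T_\tau)^{s-1}u)\leq C\tau^{s-1}.
\end{equation}

Suppose first that $1<q<2$. Let $k'$ be the largest power of two not exceeding $k$. We have
\[
 (1-T_{2\tau})^s-(1-T_\tau)^s=\big((1+T_\tau)^s-1\big)(1-T_\tau)^s,
\]
and both $(1+T_\tau)^s-1$ and $1-(1-T_\tau)^s$ are divisible by $T_\tau$ as polynomials. Telescoping and using \eqref{jackson}, we obtain
\[
 u=(1-T_{1/k'})^su+\sum_{\kappa=1,2,4,\dots,k'}T_{1/\kappa}v_\kappa,\qquad\|v_\kappa\|_q^q\leq C\kappa^{-s},\quad\Inf_q(v_\kappa)\leq C\kappa^{1-s}.
\]
We drop the first term and apply Proposition \ref{unbounded} with $\gamma=s+1$ to each $c\kappa^{s/q}v_\kappa$. The total error is at most $Ck^{-s/q}+C\sum_\kappa\kappa^{-s/q}(\kappa/k)^{s+1}\leq Ck^{-s/q}$.

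Now let $s=q=1$. We may assume $u\geq0$. For $\theta\in[0,1]$ and integers $j\geq0$, put $A_j=\{u>(j+\theta)/k\}$ and $I_j=\Inf(2\cdot1_{A_j}-1)$. Then $|u-k^{-1}\sum_j1_{A_j}|\leq1/k$. The mean of $k^{-1}\sum_jI_j$ over $\theta$ is $2\Inf_1(u)$, so we can choose $\theta$ with $\sum_jI_j\leq Ck$. We discard the sets with $\Pr(A_j)\leq2^{-k}$, which by \eqref{bonami} satisfy $\Pr(A_j)\leq I_j/k$. At most $k2^k+1$ sets remain. By Theorem \ref{boolean}, each is within $I_j/k$ of a circuit of size $e^{Ck}$. The total $L_1$-error is at most $C/k$.
\end{proof}

Finally, we combine Proposition \ref{sobolev} with the multiscale construction of \cite{siegel}.
\begin{proof}[Proof of Theorem \ref{upper}]
Assume $\|f\|_{W^s(L_q)}\leq1$, and let $C_2=C_2(s,q)$ be large. If $\log N\leq C_2d$, the desired bound is comparable to $(\log N)^{-s/q}$. It follows from Lemma \ref{simulate} and Proposition \ref{sobolev} with $k=\lfloor c\log N\rfloor$, the zero network being enough when $k=0$.

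For $\log N>C_2d$ it suffices to construct, for each integer $l_0\geq1$, a network with
\begin{equation}\label{goal}
 \text{at most }C^d2^{dl_0/2}\text{ parameters and error at most }Cd^{-s/q}2^{-sl_0}.
\end{equation}
Indeed, the largest $l_0$ with $C^d2^{dl_0/2}\leq N$ satisfies $2^{-l_0}\leq CN^{-2/d}$.

For a dyadic cube $Q$ of side $2^{-l}$, let $f^Q$ be $f|_Q$ transported affinely to $\Omega$. Let $\pi^Q$ be the polynomial of degree less than $s$ with $\int_\Omega D^\alpha(f^Q-\pi^Q)=0$ for $|\alpha|<s$. Lemma \ref{poincare}, applied to each derivative, gives
\[
 a_Q:=\|f^Q-\pi^Q\|_{W^s(L_q)}\leq C|f^Q|_{W^s(L_q)}.
\]
So the mean of $a_Q^q$ over the cubes of side $2^{-l}$ is at most $C2^{-slq}$. Let $\Pi_l$ be the piecewise polynomial formed by the $\pi^Q$, and put $\Pi_{-1}=0$. Then
\[
 f=\sum_{l=0}^{l_0}(\Pi_l-\Pi_{l-1})+(f-\Pi_{l_0}),\qquad\|\Pi_l-\Pi_{l-1}\|_q\leq C2^{-sl}.
\]

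Expand $\Pi_l-\Pi_{l-1}$ on each cube in the monomials of the local coordinates, of which there are at most $s^d$. By equivalence of norms in each variable, the coefficients of each monomial have mean absolute value at most $C^d2^{-sl}$. Round them toward zero to multiples of $s^{-d}d^{-s}2^{-sl_0}2^{l-l_0}$. The total error over all levels is at most $2d^{-s}2^{-sl_0}$. For each monomial we obtain an integer vector of length $2^{dl}$ with mean absolute value at most $C^d2^{(s+1)(l_0-l)}$. Proposition \ref{lookup} retrieves its entries with depth $C2^{dl/2}\sqrt{d+l_0-l}$. These depths sum over $l$ to at most $C\sqrt d\,2^{dl_0/2}$.

For the remainder, let $Q$ have side $2^{-l_0}$ and put $n_Q=1+\lfloor2^{sl_0}a_Q\rfloor$. The mean of $n_Q^q$ is at most $C$. Apply Proposition \ref{sobolev} with $k=d$ to $2^{sl_0}(f^Q-\pi^Q)/n_Q$, and call the circuit $G_Q$. The functions $2^{-sl_0}n_QG_Q$ together approximate $f-\Pi_{l_0}$ to within $Cd^{-s/q}2^{-sl_0}$. Each $G_Q$ is described by $C^d$ bits. Proposition \ref{lookup} retrieves $n_Q$, and each of these bits, with depth $C2^{dl_0/2}$.

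The network handles the levels and the remainder one after another, carrying $x$ and a running sum. At each stage it computes the index of the cube containing $x$ and performs at most $C^d$ retrievals in parallel. It then converts the retrieved integers, which have at most $Cdl_0$ bits, to binary. Finally it evaluates the polynomial to sufficient accuracy, or evaluates $2^{-sl_0}n_QG_Q$ by a universal circuit. As in Lemma \ref{simulate}, all steps other than the retrievals take at most $(2^dl_0)^C\leq C^d2^{dl_0/2}$ parameters, after enlarging the last constant. They are correct outside a set of arbitrarily small measure, on which we control the error by truncating the output. The retrievals also take at most $C^d2^{dl_0/2}$ parameters. This proves \eqref{goal}.
\end{proof}

\section{Lower Bounds}\label{lowersec}
The lower bound uses the VC-dimension argument of \cite[Theorem 5]{siegel}. To make its constants independent of $d$, we apply it to product bumps in only $\min\{d,\lceil\log N\rceil\}$ variables. We use the fact that a ReLU architecture with $W$ parameters and $U$ units has VC-dimension at most $CWU$ \cite[Theorem 8]{bartlett}.

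\begin{proof}[Proof of Theorem \ref{lower}]
Put $k=\min\{d,\lceil\log N\rceil\}$. Let $\mathcal F$ be the class of networks on $\R^k$ with at most $N$ non-zero weights and arbitrary biases. This class is translation invariant. It contains every function obtained from a member of $\Sigma_N(\R^d)$ by fixing its last $d-k$ variables. After unused units are deleted, each member has at most $N$ hidden units, and there are at most $e^{CN\log N}$ possible graphs. Each graph has VC-dimension at most $CN^2$. By the Sauer--Shelah lemma, $\mathcal F$ has VC-dimension at most some integer $V\leq CN^2$.

Let $n=\lceil(10V)^{1/k}\rceil$. If $k<d$ then $N^{2/k}\leq e^2$, so in all cases $n\leq CN^{2/d}$. Consider the grid $n^{-1}\{0,\dots,n-1\}^k$, which has $m=n^k\geq10V$ points. The binary entropy of $1/10$ is less than $1/2$, so
\[
 \sum_{i\leq m/10}\binom mi<2^{m/2}.
\]
This sum bounds both the number of sign patterns of $\mathcal F$ on the grid and the size of a Hamming ball of radius $m/10$. Hence some sign pattern $(\varepsilon_z)$ differs from every pattern of $\mathcal F$ in at least $m/10$ places. By translation invariance, the same holds on every shift of the grid.

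Fix a smooth non-zero function $\phi\geq0$ supported in $(0,1)$, and set
\[
 f(x)=\sum_{z\in\{0,\dots,n-1\}^k}\varepsilon_z\prod_{i=1}^k\phi(nx_i-z_i).
\]
A derivative of order at most $s$ changes at most $s$ factors of each product, so $\|D^\alpha f\|_q\leq C(s,q)n^s\|f\|_q$. At most $(k+1)^s$ of these derivatives are non-zero. Therefore
\begin{equation}\label{bernstein}
 \|f\|_{W^s(L_q)}\leq Ck^{s/q}n^s\|f\|_q.
\end{equation}

Let $g\in\Sigma_N(\R^d)$. Fix the last $d-k$ variables and a shift in $[0,1/n)^k$. On the shifted grid $|f|$ is constant, and $g$ has the wrong sign at a tenth of the points or more. At these points $|f-g|\geq|f|$. Integrating over the shift and the remaining variables gives $\|f-g\|_q^q\geq\|f\|_q^q/10$. Together with \eqref{bernstein} and $n\leq CN^{2/d}$, this proves the theorem after normalizing $f$.
\end{proof}

\end{document}
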